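# Uniform ergodicity of belief chains is undecidable with three hidden states and algebraic observation probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far the ergodicity theorem that Melo and Ribeiro use for $Q$-learning on beliefs can be extended. For a finite, irreducible and aperiodic hidden chain, we show that the belief chain is geometrically ergodic in total variation exactly when some word of observations erases the prior. Our main result is that this property is undecidable for one fixed, strictly positive chain with three states. The input is the observation matrix, which has entries in a fixed real number field and a single zero. Neither the number of states nor the number of zeros can be lowered. For the same models, we show that discreteness of the Blackwell measure is undecidable and that the mixing time has no computable bound.

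## 1 Introduction

An agent that perceives a finite Markov system through noisy observations can summarize its past by a *belief*, the conditional law of the current state. Beliefs form a Markov chain on a simplex, so learning methods for continuous state spaces can be applied to them.

Melo and Ribeiro [9] follow this route. Their convergence theorem for $Q$-learning with linear function approximation requires a geometrically ergodic chain. They show that the belief chain is uniformly ergodic if the hidden chain is irreducible and aperiodic and some state is *distinguishable*, that is, identified by a single observation [9, Theorem 4.1]. They close by suggesting that the ergodic theory of hidden Markov models may allow this last condition to be relaxed.

In this paper, we identify the weakest condition that can replace it, and prove that no algorithm can check that condition. The condition is that some finite word of observations leads to the same posterior from every prior under which it can occur. We construct a fixed hidden chain with three states for which the existence of such a word is undecidable, given observation probabilities in a fixed real number field. Consequently, every decidable sufficient condition misses infinitely many uniformly ergodic belief chains, even over this one hidden chain. With two states, the question is settled by inspecting single observations.

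The difficulty with three states is that all belief updates are one fixed matrix multiplied by diagonal matrices. A single update is too constrained for the usual encodings of computation. We spend seven observations on each instruction of a machine, and must then prove that no other ordering of the observations erases the prior by accident.

## 2 The framework of belief chains

Let $\mathcal X=\{1,\dots,n\}$, with $n\ge2$, be the state space of a Markov chain with transition matrix $\mathsf P$. Let $\mathcal Z$ be a finite set of observations, and $\mathsf O(x,z)$ the probability of observing $z$ in state $x$. Beliefs are row vectors in the probability simplex $\mathbb S^n$. For a word $w=z_1\cdots z_t$, define

$$M_z=\mathsf P\,\mathrm{diag}\big(\mathsf O(\cdot,z)\big),\qquad M_w=M_{z_1}\cdots M_{z_t},\qquad b\cdot w=\frac{bM_w}{bM_w\mathbf 1}.$$

The *belief chain* $(\mathbb S^n,\hat{\mathsf P})$ moves from $b$ to $b\cdot z$ with probability $bM_z\mathbf 1$. We call $w$ a *reset word* if $M_w$ has rank one. A distinguishable state provides a reset word of length one.

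The belief chain is *$\psi$-irreducible* if there is a nonzero measure $\psi$ such that every set of positive measure is reached with positive probability from every belief. Given an invariant probability measure $\mu$, let

$$d_t(b)=\sup_U\big|\hat{\mathsf P}^t(b,U)-\mu(U)\big|.$$

The chain is *ergodic* if $d_t(b)\to0$ for every $b$. It is *geometrically ergodic* if $d_t(b)\le C(b)\rho^t$ for some $\rho<1$ and finite $C(b)$, and *uniformly ergodic* if $\sup_bd_t(b)\to0$. Its *mixing time* is the least $t$ with $\sup_b d_t(b)\le1/4$. The variants of these notions used in [9] also lie between $\psi$-irreducibility and uniform ergodicity, so Theorem 3.1 below covers them.

For irreducible $\mathsf P$, the *Blackwell measure* [1] is the law of $B_0=\mathbb P[X_0=\cdot\mid Z_s,\ s\le0]$ in the stationary model. It is invariant for $\hat{\mathsf P}$.

## 3 Ergodicity of the belief chain

In this section, we first characterize ergodicity and then show that it cannot be decided.

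### 3.1 The exact condition

**Theorem 3.1.** *Let $\mathsf P$ be irreducible and aperiodic. Then, the following hold:*

1. ***Equivalence:*** *Each of $\psi$-irreducibility, ergodicity, geometric ergodicity and uniform ergodicity of the belief chain is equivalent to the existence of a reset word.*
2. ***Mixing time:*** *If there is a reset word, the unique invariant probability measure is carried by a countable set, and the mixing time is at least the length of the shortest reset word.*
3. ***Atoms:*** *If there is no reset word, $\mathsf P$ has positive entries and $\mathsf O$ has rank $n$, then the Blackwell measure has no atoms.*

**Proof** See Appendix A. □

### 3.2 Undecidability with three states

A real number field is a finite extension of $\mathbb Q$ inside $\mathbb R$. Its elements are given to an algorithm by their rational coordinates in a fixed basis. The next theorem is our main result.

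**Theorem 3.2.** *There are a rational $3\times3$ stochastic matrix $\mathsf P$ with positive entries, a finite set $\mathcal Z$ and a real number field $\mathbb K$ with the following properties. Let $\mathcal O$ be the set of observation matrices in $\mathbb K^{3\times\mathcal Z}$ that have rank three and exactly one zero entry.*

1. ***Ergodicity:*** *No algorithm decides, given $\mathsf O\in\mathcal O$, whether the belief chain is uniformly ergodic. The same holds for $\psi$-irreducibility, ergodicity and geometric ergodicity.*
2. ***Invariant measure:*** *For each $\mathsf O\in\mathcal O$, the Blackwell measure is either discrete or atomless, and no algorithm decides which.*
3. ***Mixing time:*** *No total computable function on $\mathcal O$ bounds the mixing time of all the uniformly ergodic instances.*

*The rows of $\mathsf P$ can be taken arbitrarily close to $(\frac14,\frac14,\frac12)$.*

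**Proof** See Appendix B. □

### 3.3 Discussion

We now examine the restrictions in Theorem 3.2 and relate it to earlier work.

#### 3.3.1 Conditions of the theorem

*Three states are needed.* If $n=2$, a product of rank one has a singular, nonzero factor. Hence there is a reset word exactly when some $M_z$ has rank one.

*With three states, the zero entry is needed.* Suppose that $n=3$ and $\mathsf O$ is positive. If $\mathsf P$ has rank three there is no reset word, and if it has rank one every observation is a reset word. If it has rank two, write $\mathsf P=UV$ with $U$ of size $3\times2$. The rank of $M_{z_1\cdots z_t}$ is then that of the product of the nonzero $2\times2$ matrices $V\mathrm{diag}(\mathsf O(\cdot,z_i))U$, $i<t$. A reset word exists exactly when one of these finitely many matrices is singular.

*We do not know whether $\mathbb K$ can be replaced by $\mathbb Q$.* With more states, rational entries follow by a routine reduction from matrix mortality.

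**Proposition 3.3.** *For a fixed irreducible and aperiodic rational chain with nine states, uniform ergodicity of the belief chain is undecidable, given a positive rational observation matrix with any finite number of columns.*

**Proof** See Appendix A. □

#### 3.3.2 Related work

Blackwell [1] asked when the belief chain has a unique invariant measure. Kaijser [5] gave a sufficient condition. Kochman and Reeds [6] weakened it to the existence of a rank-one matrix in the *closure* of $\{cM_w:c\ge0\}$, and Chigansky and van Handel [4] proved their condition necessary. That theory concerns weak convergence. Theorem 3.1 shows that convergence in total variation corresponds to removing the closure. Its sufficiency part is the familiar regeneration argument, which underlies [9] and exact synchronization [14].

Undecidability results for partially observable systems typically concern the value that a controller can achieve [3, 7], or the related emptiness problem for probabilistic automata. Rote [13] proves the latter undecidable for fixed automata with six or seven states, depending on the acceptance convention. The models in Theorem 3.2 have no controller and no threshold.

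The closest results concern matrix products. Paterson [11] proved that it is undecidable whether a finite set of $3\times3$ integer matrices has a zero product. Cassaigne et al. [2] bound the sizes needed for this problem and for the zero-in-the-corner problem. Quartz et al. [12] recently proved undecidability of mortality for $2\times2$ integer matrices. These results allow unconstrained generators, and Proposition 3.3 spends extra hidden states to accommodate them.

We borrow three ideas from this literature. The first is Paterson's encoding of two words in a triangular matrix. The second is the use of a singular generator to test a corner entry [2]. The third is the placement of the whole input in one generator [13]. To our knowledge, the simulation by a fixed $3\times3$ matrix and diagonal factors is new, as is the undecidability of ergodicity for belief chains.

## 4 Partially observable Markov decision processes

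Let $\mathcal A$ be a finite set of actions, with transition matrices $\mathsf P_a$ and observation matrices $\mathsf O_a$. Letters are now pairs $(a,z)$, and $M_{(a,z)}=\mathsf P_a\mathrm{diag}(\mathsf O_a(\cdot,z))$. Under a measurable policy $\pi$, the belief moves from $b$ to $b\cdot(a,z)$ with probability $\pi(b,a)\,bM_{(a,z)}\mathbf 1$.

**Theorem 4.1.** *Suppose that $\bar{\mathsf P}=|\mathcal A|^{-1}\sum_a\mathsf P_a$ is irreducible and aperiodic, and that $\pi(b,a)\ge\varepsilon>0$ for all $b$ and $a$. Then assertions 1 and 2 of Theorem 3.1 hold for the belief chain under $\pi$.*

**Proof** See Appendix A. □

For such policies, the ergodicity hypothesis of [9, Theorem 3.1] therefore does not depend on the policy: it holds exactly when there is a reset word. Letting all actions share the model of Theorem 3.2 shows that this hypothesis is undecidable for any number of actions.

## 5 Conclusions and future work

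For a finite, irreducible and aperiodic hidden chain, the distinguishable state of [9] can be replaced by a reset word, and by nothing weaker. Whether a reset word exists is undecidable from three hidden states on, for algebraic observation probabilities.

Two remarks delimit these results. First, we do not claim that $Q$-learning diverges when there is no reset word. Every model in Theorem 3.2 has a positive matrix $M_z$, so its belief chain converges weakly to a unique invariant measure [4, Theorem 2.7]. A convergence theorem covering all these models must therefore assume less than ergodicity in total variation.

Second, our observation set is fixed but large, and the observation probabilities may be irrational. The three-state problem with rational probabilities, or with two observations, remains open.

## A Proofs of Theorems 3.1 and 4.1 and Proposition 3.3

For a word $w$ with $M_w\neq0$ and a belief $c$, let

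$$H(w,c)=\{b\in\mathbb R^n: bM_w\in\mathbb Rc\}.$$

This is a proper subspace unless $w$ is a reset word. We will use the fact that countably many proper subspaces cannot cover $\mathbb S^n$.

### A.1 Equivalence and mixing time

We prove Theorem 4.1. The first two assertions of Theorem 3.1 are its one-action case.

Suppose that $M_w=ub^*$, where $u\ge0$ is a nonzero column vector and $b^*$ is a belief. Choose $k$ with $\bar{\mathsf P}^k>0$, and let $m=k+|w|$. Summing over words $w'$ of length $k$ gives

$$\hat{\mathsf P}^m(b,\{b^*\})\ge\varepsilon^m\sum_{w'}bM_{w'}u\ge\varepsilon^m\,b\bar{\mathsf P}^ku\ge\delta$$

for some $\delta>0$ independent of $b$. By Doeblin's theorem [10, Chapter 16], there is a unique invariant probability measure $\mu$, and $d_t(b)\le(1-\delta)^{\lfloor t/m\rfloor}$. The chain is thus uniformly and geometrically ergodic. Either property implies ergodicity, which implies $\mu$-irreducibility.

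Conversely, suppose that the chain is $\psi$-irreducible. The beliefs reachable from a given one form a countable set, which must carry $\psi$. Hence $\psi(\{c\})>0$ for some $c$, and every belief reaches $c$. The subspaces $H(w,c)$ then cover $\mathbb S^n$, so some $w$ is a reset word.

Finally, $\mu$ is carried by the countable set $C$ of beliefs reachable from $b^*$. Suppose that no reset word has length $t$. Choose a belief $b$ outside every $H(w,c)$ with $|w|=t$ and $c\in C$. Then $\hat{\mathsf P}^t(b,C)=0$, so $d_t(b)=1$. □

### A.2 Atoms

Suppose that there is no reset word and that the Blackwell measure $\mu$ has an atom $c$. By Lévy's zero-one law, for each $j\geq1$ there is a word $w$, of some length $t\geq1$, such that

$$\mathbb P[B_0=c\mid Z_{1-t}\cdots Z_0=w]>1-2^{-j}.$$

On the conditioning event, $B_0=B_{-t}\cdot w$. The conditional law of $B_{-t}$ has a $\mu$-density proportional to $bM_w\mathbf 1$. Since $M_w$ begins with the factor $\mathsf P$, this density is at least $\kappa=\min\mathsf P/\max\mathsf P$. Thus $\mu(H(w,c))\ge1-2^{-j}/\kappa$.

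Choose a unit vector $a_j$ orthogonal to $H(w,c)$, and let $a$ be a limit point of these vectors. By the Borel–Cantelli lemma, $ba=0$ for $\mu$-almost every $b$. Invariance gives $bM_za=0$ for almost every $b$ and all $z$.

As $\mathsf O$ has rank $n$, it follows that $b\mathsf PDa=0$ for every diagonal matrix $D$. Since $b\mathsf P$ is positive, $a=0$, a contradiction. □

### A.3 Rational entries

It is undecidable whether given $2\times2$ integer matrices $A_1,\dots,A_k$ have a zero product [12]. We embed them in stochastic matrices in the manner of [15].

Fix rational matrices $U_0$ ($3\times2$) and $V_0$ ($2\times3$) with $V_0U_0=I$, $V_0\mathbf 1=0$ and $\mathbf 1^\top U_0=0$. For small rational $\varepsilon>0$, the $2k$ matrices

$$G_{\pm i}=\tfrac13\mathbf 1\mathbf 1^\top\pm\varepsilon U_0A_iV_0$$

are positive. A product of them has rank one more than the corresponding product of the $A_i$.

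Take $\mathcal X=\{1,2,3\}^2$, $\mathsf P((i,j),(j,l))=1/3$ and $\mathsf O((j,l),z)=3G_z(j,l)/(2k)$. Then $\mathsf P^2>0$ and $M_z=UV_z$, where the nonzero entries are $U((i,j),j)=1$ and $V_z(j,(j,l))=G_z(j,l)/(2k)$. Both factors have rank three, and $V_zU=G_z/(2k)$.

Hence $M_{z_1\cdots z_t}$ has the rank of $G_{z_1}\cdots G_{z_{t-1}}$. A reset word exists exactly when the $A_i$ have a zero product, and Theorem 3.1 applies. □

## B Proof of Theorem 3.2

We first reduce the existence of a reset word to the vanishing of one matrix entry. We then encode a queue automaton by polynomials and realize each of its instructions by a block of seven observations. The last step shows that only accepting computations make the entry vanish.

### B.1 Reduction to one entry

Let $\mathsf P$ be positive and invertible, and let $N$ be a nonzero multiple of $\mathsf P^{-1}$. Let $\mathcal Z=\Sigma\cup\{*\}$, and let $D_z$, $z\in\Sigma$, be positive diagonal matrices. Put $\Lambda_z=D_z^{-1}$ and $\Lambda_*=\mathrm{diag}(1,1,0)$.

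Assume that $\mathrm{diag}(\mathsf O(\cdot,z))$ is a positive multiple of $\Lambda_z$ for every $z\in\mathcal Z$. Write $K_z=ND_z$ and $K_w=K_{z_1}\cdots K_{z_t}$, and let $e_3=(0,0,1)^\top$.

**Lemma B.1.** *There is a reset word if and only if $e_3^\top K_wNe_3=0$ for some possibly empty word $w$ over $\Sigma$.*

**Proof** A word without $*$ has an invertible matrix. Up to invertible factors at both ends, any other word has matrix $\Lambda_*W_1\Lambda_*\cdots W_r\Lambda_*$, with $r\ge0$. Each $W_i$ has the form

$$W=\mathsf PD_{z_t}^{-1}\cdots\mathsf PD_{z_1}^{-1}\mathsf P,\qquad t\ge0.$$

The product has rank two if the upper left $2\times2$ blocks of all the $W_i$ are invertible. If the block of some $W$ is singular, it has rank one, because $W>0$. Then $*z_t\cdots z_1*$ is a reset word.

The determinant of that block is $\det W\cdot e_3^\top W^{-1}e_3$, and $W^{-1}$ is a nonzero multiple of $K_{z_1\cdots z_t}N$. □

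### B.2 The queue automaton

At each step, a deterministic queue automaton removes the first symbol of its queue. Depending on that symbol and on its state, it changes state and appends a word. It accepts if it reaches a designated state with an empty queue.

Such automata simulate Turing machines by cycling the tape through the queue (see the Post machines of [8, Chapter 1]). We fix one for which acceptance of a nonempty input is undecidable. Let $h\ge3$ bound the lengths of the appended words.

Number the symbols $1,\dots,\nu$ and add a blank $0$. Pad each appended word with blanks to length $h$. On reading a blank, the automaton keeps its state and appends $h$ blanks. Number the states by distinct multiples of $\nu+1$, giving the accepting state the number $0$. An input is now accepted exactly when the run reaches state $0$ with an entirely blank queue.

For a word $\omega=\omega_0\omega_1\cdots$, let $[\omega]=\sum_i\omega_iX^i$. Index the instructions by $k=1,2,\dots$. If instruction $k$ reads $\sigma$ in state $s$, moves to $s'$ and appends $\omega$, put

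$$R_k=s+\sigma-Xs',\qquad S_k=[\omega].$$

Consider an input $\alpha$ of length $L\ge1$, with initial state $s_0$, and an *arbitrary* sequence of instructions $k_1,k_2,\dots$. Define $L_t=L+(h-1)t$ and the Laurent polynomials

$$c_0=s_0+[\alpha],\qquad c_{t+1}=X^{-1}\big(c_t-R_{k_{t+1}}+X^{L_t}S_{k_{t+1}}\big).\tag{B.1}$$

**Lemma B.2.** *The coefficients of $c_t$ are integers bounded by a constant that depends only on the automaton. The input is accepted if and only if $c_t=0$ for some $t$ and some sequence of instructions.*

**Proof** The first claim follows from

$$X^tc_t=c_0-\sum_{i<t}X^iR_{k_{i+1}}+\sum_{i<t}X^{L+hi}S_{k_{i+1}}.$$

As long as the sequence follows the run, the queue has length $L_t$ and $c_t=\text{state}+[\text{queue}]$. The constant term of $c_t$ determines the state and the first symbol. The first wrong instruction therefore creates a negative power of $X$. Later steps only add polynomials and divide by $X$, so a negative power always remains. □

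### B.3 The model

We choose a small rational $\tau>0$, then a large integer $J\equiv1\pmod3$, and set

$$\lambda=\tau^3,\qquad\beta=\lambda^7,\qquad\eta=\tau^J\le\lambda.$$

Constants in $O(\cdot)$ depend only on the automaton. Constants in $O_\lambda(\cdot)$ may also depend on $\lambda$. None depends on $\eta$, on the input or on a word of observations, so $\tau$ and $J$ are chosen once for all inputs.

**The hidden chain.** Consider the dual bases

$$v_0=(1,\lambda-1,-\tfrac\lambda2)^\top,\qquad v_1=(0,-2,1)^\top,\qquad v_2=(1,1,1)^\top,$$

$$\phi_0=\tfrac14(3,-1,-2),\qquad\phi_1=\tfrac14(-1,-1,2)+\tfrac\lambda2\phi_0,\qquad\phi_2=\tfrac14(1,1,2).$$

Define

$$N=v_0\phi_0+\lambda v_1\phi_1+\lambda^hv_2\phi_2,\qquad\mathsf P=\lambda^hN^{-1}=\lambda^hv_0\phi_0+\lambda^{h-1}v_1\phi_1+v_2\phi_2.$$

Then $\mathsf P\mathbf 1=\mathbf 1$, and the rows of $\mathsf P$ equal $\phi_2+O(\lambda^2)$. For small $\lambda$, the matrix $\mathsf P$ is positive, rational and stochastic.

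**The instructions.** For each instruction $k$, let

$$T_k=I+\big(\eta^5R_k(\beta)v_1+\eta^4S_k(\beta)v_2\big)\phi_0.$$

Represent $c_t$ by the row vector

$$\ell_t=\phi_1-\eta^5c_t(\beta)\phi_0-\eta\beta^{L_t}\phi_2.$$

Right multiplication by $T_k$ adds $\eta^5(R_k(\beta)-\beta^{L_t}S_k(\beta))\phi_0$ to $\ell_t$. Right multiplication by $N^7$ scales $\phi_0,\phi_1,\phi_2$ by $1,\beta,\beta^h$. By (B.1),

$$\ell_t\,T_{k_{t+1}}N^7=\beta\,\ell_{t+1}.\tag{B.2}$$

The alphabet $\Sigma$ consists of two letters $E,F$ and the *instruction letters* $(k,j)$, $1\le j\le7$. The *block* of instruction $k$ is the word $\mathsf B_k=(k,1)\cdots(k,7)$.

To enforce the order within a block, we label its letters like dominoes. Set

$$(a_{k,1},\dots,a_{k,8})=(0,\ 3k-2,\ 3k-1,\ 3k,\ 2-3k,\ 1-3k,\ -3k,\ 0),\qquad u_{(k,j)}=a_{k,j}-\lambda a_{k,j+1}.$$

The nonzero labels $a_{k,j}$ are all distinct, and

$$\sum_{j=1}^7u_{(k,j)}=0,\qquad\sum_{j=1}^7\lambda^ju_{(k,j)}=0.\tag{B.3}$$

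**Lemma B.3.** *Fix a sufficiently small rational $\lambda>0$. For all sufficiently small rational $\eta>0$, there are positive diagonal matrices $D_{(k,j)}$ with algebraic entries such that, for each $k$:*

1. *$K_{\mathsf B_k}=T_kN^7$;*
2. *$D_{(k,j)}=I+\eta\delta_{(k,j)}+O_\lambda(\eta^2)$, where $\delta_{(k,j)}$ does not depend on $\eta$ and $\phi_1\delta_{(k,j)}v_0=u_{(k,j)}$;*
3. *in the space of diagonal matrices, $I$ is interior to the convex cone generated by the seven matrices $D_{(k,j)}^{-1}$.*

**Proof** Fix $k$ and omit it from the indices of $D$, $\delta$ and $u$. The first assertion says that $\Psi(D_1,\dots,D_7)=T_k$, where

$$\Psi(D_1,\dots,D_7)=ND_1\cdots ND_7N^{-7}.$$

The differential of $\Psi$ at $\mathbf I=(I,\dots,I)$ is $\mathcal L(\delta)=\sum_jN^j\delta_jN^{-j}$. Put $(\lambda_0,\lambda_1,\lambda_2)=(1,\lambda,\lambda^h)$, and let $f_{il}(D)=\phi_iDv_l$ for diagonal $D$. Then

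$$\phi_i\mathcal L(\delta)v_l=f_{il}\Big(\sum_j(\lambda_i/\lambda_l)^j\delta_j\Big).\tag{B.4}$$

Since $h\ge3$, the number $1$ and the six ratios $\lambda_i/\lambda_l$, $i\ne l$, are distinct. By Vandermonde's determinant, the seven corresponding sums in (B.4) can be prescribed independently.

At $\lambda=0$, the forms $4f_{00},4f_{11},4f_{22}$ have the independent coefficient vectors $(3,1,0)$, $(0,2,2)$, $(1,1,2)$. The form $4f_{10}$ has coefficients $(-1,1,0)$, whereas $f_{01},f_{02},f_{12},f_{21}$ have a nonzero third coefficient. For small $\lambda>0$, the forms $f_{10}$ and $f_{20}$ are also independent, because $v_0$ has no zero entry.

Thus, for small $\lambda>0$, the three forms $f_{ii}$ are independent, and each of the five other forms $f_{il}$, $i\ne l$, is independent of $f_{10}$. In particular, $\mathcal L$ is onto.

Choose rational diagonal matrices $\theta$ and $\theta'$ with $f_{10}(\theta')=1$, $f_{10}(\theta)=0$, and $f_{il}(\theta)\ne0$ for those five forms. Set $\delta_j=u_j\theta'+g_j\theta$. By Vandermonde's determinant again, we can choose rational $g_j$ so that (B.4) vanishes for the five forms and

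$$\sum_jg_j=0,\qquad\sum_j\lambda^jg_j=1.$$

By (B.3), the remaining four entries in (B.4) vanish too. Hence $\mathcal L(\delta)=0$ and $f_{10}(\delta_j)=u_j$.

Let $\mathcal R$ be a rational linear right inverse of $\mathcal L$. Consider the equation

$$\Psi(\mathbf I+\eta\delta+\mathcal RY)-T_k=0$$

in the unknown $Y\in\mathbb R^{3\times3}$. Its left side is a polynomial in $(\eta,Y)$ with rational coefficients. At $(0,0)$ it vanishes, its derivative in $Y$ is the identity, and its derivative in $\eta$ is zero.

The implicit function theorem gives a solution $Y=O_\lambda(\eta^2)$. For small rational $\eta$, this is a nonsingular zero of a square system of rational polynomials, so its entries are algebraic. This proves the first two assertions.

For the third, $I,\theta,\theta'$ form a basis of the diagonal matrices, as the values of $f_{10}$ and $f_{20}$ show. The sequences $(u_j)$ and $(g_j)$ are independent and each sums to zero. Hence the $\delta_j$ span the plane of $\theta$ and $\theta'$, and $0$ is interior to their convex hull in that plane.

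A positive multiple of $D_j^{-1}$ equals $I-\eta\delta_j'$, where $\delta_j'=\delta_j+O_\lambda(\eta)$ lies in the same plane. For small $\eta$, the point $0$ is still interior to the convex hull of the $\delta_j'$. □

Let $\mathbb K$ be the field generated by the entries of these finitely many matrices. We take $\eta$ small enough that $D_{(k,j)}=I+O(\lambda)$.

**The letters $E$ and $F$.** Direct computation gives $Ne_3=-\frac12v_\emptyset$, where

$$v_\emptyset=v_0-\lambda(1-\tfrac\lambda2)v_1-\lambda^hv_2=\big(1+O(\lambda),\ -1+O(\lambda),\ -\tfrac32\lambda+O(\lambda^2)\big)^\top.$$

It also gives

$$\lambda^{-1}e_3^\top N=\tfrac18(-5,-1,6)+O(\lambda),\qquad\ell_0=\tfrac14(-1,-1,2)+O(\lambda).$$

Define the rational diagonal matrices $D_E$ and $D_F$ by

$$D_Ev_\emptyset=v_0,\qquad e_3^\top ND_F=\lambda\ell_0.\tag{B.5}$$

Both are positive, since

$$D_E=\mathrm{diag}(1,1,\tfrac13)+O(\lambda),\qquad D_F=\mathrm{diag}(\tfrac25,2,\tfrac23)+O(\lambda).$$

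Among the matrices $D_z$, only $D_F$ depends on the input, and it is computable from the input.

**The observation matrix.** Fix a small rational $\varepsilon>0$, independent of the input. By Lemma B.3, the matrix $I-\varepsilon\sum_{z\in\mathcal Z}\Lambda_z$ is a nonnegative combination of three independent matrices $\Lambda_{(1,j)}$. Such a combination can be computed in $\mathbb K$ by trying all triples.

We obtain weights $\kappa_z\ge\varepsilon$ in $\mathbb K$ with $\sum_z\kappa_z\Lambda_z=I$. Set $\mathsf O(x,z)=\kappa_z\Lambda_z(x,x)$. This is an observation matrix of rank three, and its only zero is $\mathsf O(3,*)$.

### B.4 Three fundamental estimates

We now control all words over $\Sigma$, including those that are not made of blocks. The first lemma shows that $K_wNe_3$ is always a nonzero multiple of a vector

$$v(w)=v_0+p(w)v_1+q(w)v_2.$$

For the empty word, $v(\emptyset)=v_\emptyset$. The coordinates satisfy

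$$p(zw)=\lambda\,\frac{\phi_1D_zv(w)}{\phi_0D_zv(w)},\qquad q(zw)=\lambda^h\,\frac{\phi_2D_zv(w)}{\phi_0D_zv(w)}.\tag{B.6}$$

**Lemma B.4.** *For every word $w$, the vector $v(w)$ is well defined and $q(w)=O(\lambda^3)$. Moreover:*

1. *$p(\emptyset)=-\lambda+O(\lambda^2)$ and $p(Fw)=\lambda/2+O(\lambda^2)$;*
2. *$p(zw)=O(\lambda^2)$ for every $z\ne F$;*
3. *$p(E)=q(E)=0$, and $\lambda^2/2\le p(Ew)\le2\lambda^2$ if $w\neq\emptyset$.*

**Proof** Assume inductively that $|p(w)|\le2\lambda$ and $|q(w)|\le\lambda^2$, as holds for the empty word. Then $v(w)=(1,-1,0)^\top+O(\lambda)$. For $D_z=\mathrm{diag}(d_1,d_2,d_3)$,

$$\phi_0D_zv(w)=\tfrac14(3d_1+d_2)+O(\lambda),\qquad\phi_1D_zv(w)=\tfrac14(d_2-d_1)+O(\lambda).$$

These quantities are $\frac45+O(\lambda)$ and $\frac25+O(\lambda)$ for $z=F$. For every other letter they are $1+O(\lambda)$ and $O(\lambda)$. Now (B.6) gives the bound on $q$ and the first two assertions, and closes the induction for small $\lambda$.

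By (B.5), $v(E)=v_0$ and $\phi_1D_Ev_\emptyset=0$. Since $\phi_1D_Ev_1=\frac23+O(\lambda)$,

$$\phi_1D_Ev(w)=\phi_1D_E\big(v(w)-v_\emptyset\big)=\tfrac23\big(p(w)-p(\emptyset)\big)+O(\lambda^2).$$

For $w\ne\emptyset$, the difference $p(w)-p(\emptyset)$ is $\lambda+O(\lambda^2)$ or $\frac32\lambda+O(\lambda^2)$. Hence $p(Ew)$ is $\frac23\lambda^2+O(\lambda^3)$ or $\lambda^2+O(\lambda^3)$. □

Every word $y$ can be written uniquely as $y=z_1\cdots z_my'$, where $m\ge0$, the $z_i$ are instruction letters, and $y'$ does not begin with an instruction letter. Let $\iota=0$ if $y'=E$, and $\iota=1$ otherwise. Define

$$\Phi=\sum_{i=1}^m\lambda^iu_{z_i},\qquad\varrho=\max\{\eta,\iota\lambda^m\}.$$

**Lemma B.5.** *For every word $y$,*

$$\big|p(y)-\lambda^mp(y')-\eta\Phi\big|+\eta|q(y)|=O_\lambda(\eta^{1/2}\varrho).$$

**Proof** Let $r(w)=|p(w)|+|q(w)|\le1$. For an instruction letter $z$, Lemma B.3 and (B.6) give

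$$p(zw)=\lambda\big(p(w)+\eta u_z\big)+O_\lambda\big(\eta\,r(w)+\eta^2\big),\qquad r(zw)\le\lambda r(w)+O_\lambda(\eta).$$

Since $r(y')\le\iota$, the second relation yields

$$r(z_{i+1}\cdots z_my')\le\iota\lambda^{m-i}+O_\lambda(\eta).$$

Iterate the first relation, in which the error made at $z_i$ is multiplied by $\lambda^{i-1}$. This bounds the left side of the lemma by $O_\lambda(\eta^2+\eta\iota(m+1)\lambda^m)$.

For $\lambda\le1/4$ we have $(m+1)\lambda^{m/2}\le1$. Therefore

$$\eta\iota(m+1)\lambda^m\le\eta^{1/2}(\eta\iota\lambda^m)^{1/2}\le\eta^{1/2}\varrho.$$

Also $\eta^2\le\eta^{1/2}\varrho$, which completes the proof. □

**Lemma B.6.** *There is a constant $C$, depending only on the automaton, with the following property for all sufficiently small $\tau$. If $y\ne E$ and $y$ does not begin with a block, then every $c_t$ generated by (B.1) satisfies*

$$\big|\lambda^mp(y')+\eta\Phi-\eta^5c_t(\beta)\big|\ge\frac{\lambda^7\varrho}{2C}.\tag{B.7}$$

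**Proof** Say that a real number has *order* $d\in\mathbb Z$ if its modulus lies in $[\tau^d/C,\,C\tau^d]$. Consider a nonzero Laurent polynomial with integer coefficients bounded in terms of the automaton, and let $i$ be its lowest exponent. For suitable $C$ and small $\tau$, its value at $\lambda$ has order $3i$. We examine the three terms of (B.7) in turn.

By Lemma B.4, the first term is zero if $\iota=0$. Otherwise it has order $3(m+1)$ or $3(m+2)$.

The second term is zero if $m=0$. Suppose that $m\ge1$. For $z=(k,j)$, write $\mathrm{in}(z)=a_{k,j}$ and $\mathrm{out}(z)=a_{k,j+1}$. With the convention $\mathrm{out}(z_0)=\mathrm{in}(z_{m+1})=0$,

$$\Phi=\sum_{i=1}^{m+1}\lambda^i\big(\mathrm{in}(z_i)-\mathrm{out}(z_{i-1})\big).$$

The coefficient of $\lambda$ vanishes only if $z_1=(k,1)$ for some $k$. If $z_{i-1}=(k,i-1)$ and $2\le i\le7$, then the coefficient of $\lambda^i$ vanishes only if $i\le m$ and $z_i=(k,i)$. As $y$ does not begin with a block, one of the first seven coefficients is nonzero. Hence $\eta\Phi$ has order $J+3i$ for some $1\le i\le7$.

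By Lemma B.2, the third term is zero or has order congruent to $5J$ modulo $3$.

The possible orders of the three terms are thus congruent to $0$, $1$ and $2$ modulo $3$, respectively, so they are distinct. If $4C^2\tau\le1$, the left side of (B.7) is at least half the largest modulus among the three terms.

That modulus is at least $\lambda^{m+2}/C$ when $\iota=1$, and at least $\eta\lambda^7/C$ when $m\ge1$. Since $y\ne E$, at least one of these cases applies. If only the first applies then $\varrho=1$, and if only the second applies then $\varrho=\eta$. In every case the modulus is at least $\lambda^7\varrho/C$. □

### B.5 Conclusion of the proof

We claim that the input is accepted if and only if $e_3^\top K_wNe_3=0$ for some word $w$ over $\Sigma$.

Suppose that the input is accepted. Choose instructions with $c_t=0$, and let $w=F\mathsf B_{k_1}\cdots\mathsf B_{k_t}E$. By (B.2), (B.5) and Lemma B.3, the entry is a multiple of $\ell_tv_0=-\eta^5c_t(\beta)=0$.

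Conversely, suppose that the entry vanishes for $w$. Then

$$e_3^\top v(w)=-\lambda/2+p(w)+q(w)=0,$$

and Lemma B.4 forces $w$ to begin with $F$. Write $w=F\mathsf B_{k_1}\cdots\mathsf B_{k_t}y$, with $t\ge0$ as large as possible. By (B.2), (B.5) and Lemma B.3,

$$0=\ell_tv(y)=p(y)-\eta^5c_t(\beta)-\eta\beta^{L_t}q(y).$$

By Lemma B.5, the left side of (B.7) is then $O_\lambda(\eta^{1/2}\varrho)$. Once $\eta$ is small enough in terms of $\lambda$, this contradicts Lemma B.6 unless $y=E$.

Thus $y=E$, and the last display gives $c_t(\beta)=0$. The coefficients of $c_t$ are bounded integers and $\beta$ is small, so $c_t=0$. By Lemma B.2, the input is accepted. This proves the claim.

The matrix $\mathsf P$, the set $\mathcal Z$ and the field $\mathbb K$ do not depend on the input, and $\mathsf O\in\mathcal O$ is computable from it. By Lemma B.1, the existence of a reset word is therefore undecidable on $\mathcal O$. Theorem 3.1 now gives the first two assertions of Theorem 3.2.

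Finally, suppose that a total computable function bounded the mixing time of every uniformly ergodic instance. By Theorem 3.1, it would also bound the length of a shortest reset word. Testing all words up to that length would decide whether a reset word exists, which is impossible. This proves the third assertion. □
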